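# Model reduction in law for continuous-time quantum filters with commuting measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reductions of a quantum filter reproduce the expectation values of interest along every measurement record. A simulation needs only their probability law, and could in principle use a smaller model. We study this question for diffusive filters that have one measurement operator, or several commuting diagonalizable ones, under an explicit non-degeneracy condition. The Hamiltonian and the unmonitored noise are arbitrary. For almost every initial state, the law of one expectation value determines the law of all the records and the minimal linear filter, up to a rotation and an offset of the records. This holds among filters of the same class with at most as many channels. We deduce that a model reproducing this law on an open set of initial states needs as many variables as the normalized minimal linear filter. Here the competing model may be nonlinear and use any noise, provided it depends in a Lipschitz way on its initial condition. Examples show that without commutativity, or without diagonalizability, reduction in law can give unbounded savings.

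## 1. Introduction

Stochastic master equations describe a quantum system conditioned on continuous observation [1, 2]. They serve two purposes. In estimation and feedback they are fed with a measured record. In numerical studies they are driven by simulated noise, and one collects the statistics of a few conditional expectation values, such as a magnetization [3].

Grigoletto, Pellegrini and Ticozzi [4] developed an exact reduction method for both uses. They identify an operator space $\mathscr N^\perp$, of dimension $\kappa$, that carries a minimal linear filter, and they build a reduced quantum filter on the algebra it generates. Both reductions are exact record by record. Both also reproduce the likelihood, since the identity and the drifts of all signals are required to be among the observables of interest. A simulation needs neither property.

In this work we ask whether a filter can be reduced further when *only the law of the outputs* must be preserved. The competing model may then use different noise, and its record need not resemble the original one.

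Subsequent work on exact reduced filters [5, 6] also concerns filters fed by the record. The closest results on equality in law concern the full state. Wiseman and Diósi [7] describe transformations that leave diffusive trajectories invariant, and Brown, Macieszczak and Jack [8] classify the counting measurements that produce the same pure-state process. Piñol et al. [9] show that the variance of a conditional expectation separates particular unravelings of resonance fluorescence. In classical inverse filtering [10], a model is identified from the update of its whole posterior. In our problem the state is hidden, the two models may have different dimensions, and the data are the law of as little as one scalar process. Unlike the law of the record, this law is not affine in the initial state, so linear observability theory does not apply directly.

*System and measurements.* On a finite-dimensional Hilbert space $\mathcal H$ we consider $p\ge1$ homodyne channels:

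$$
d\rho_t=\mathcal L(\rho_t)\,dt+\sum_{j=1}^p\big[\mathcal G_{D_j}(\rho_t)-\mathrm{tr}[\mathcal G_{D_j}(\rho_t)]\rho_t\big]dW^j_t,\qquad dY^j_t=\mathrm{tr}[\mathcal G_{D_j}(\rho_t)]\,dt+dW_t^j. \tag{1}
$$

Here $\mathcal G_D(\rho)=D\rho+\rho D^*$, and $\mathcal L$ is a Lindblad generator whose noise operators include the $D_j$. Its other noise operators account for unmonitored baths and detector inefficiency. The outputs are $\Theta^i_t=\mathrm{tr}[O_i\rho_t]$, for Hermitian operators $O_1,\dots,O_r$.

We assume that $p=1$ or that the $D_j$ commute and are diagonalizable, together with a non-degeneracy condition given in Section 2. Both assumptions hold, for any single non-scalar $O$, when $\mathbb 1,D_1,\dots,D_p$ are linearly independent commuting observables.

*Rigidity.* For almost every initial state, the output path determines all $p$ records up to a positive stopping time (Propositions 1 and 2). Suppose that a second filter of the same class, with at most $p$ channels, has the same output law on some interval $[0,\varepsilon]$. Our main result, Theorem 1, shows that the two filters can then be coupled so that

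$$
\Theta'_t=\Theta_t,\qquad Y'_t=RY_t+ct\qquad\text{for all }t\ge0,
$$

with a constant orthogonal matrix $R$ and a constant vector $c$. Preservation of the record statistics, which [4] imposes, is thus forced by the output law.

*Minimal dimension.* When an open set of initial states must be covered, the restrictions on the competitor can be replaced by Lipschitz dependence on its initial condition. Theorem 2 shows that every such model needs at least $\kappa-1$ real variables. A version with photon counters shows that the spin-chain reduction of [4], whose minimality was left open there, is optimal for nonzero couplings and generic fields. This is so even if only the law of one local magnetization is required.

*Reductions in law.* Section 6 gives filters outside our class for which $\kappa$ is arbitrarily large and two variables suffice. It also gives a reduction in law that comes from no rotational symmetry of the channels.

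## 2. Notation and problem setting

We write $\mathfrak H(\mathcal H)$ for the Hermitian operators and $\mathfrak D(\mathcal H)$ for the density operators. As in [4], $\mathscr N^\perp$ is the smallest operator space that contains $\mathbb 1,O_1,\dots,O_r$ and is invariant under $\mathcal L^*$ and all $\mathcal G_{D_j}^*$. We set $\kappa=\dim\mathscr N^\perp$.

### 2.1. Linear filters

A *linear filter* $\Sigma$ with $p$ channels consists of a finite-dimensional real space $V$, operators $Q,G_1,\dots,G_p$ on $V$, a nonzero linear form $\ell$ with $\ell Q=0$, and a linear map $\zeta:V\to\mathbb R^r$.

Each operator $A$ on $V$ defines a vector field

$$X_A(x)=Ax-\ell(Ax)\,x$$

on $V_1=\{\ell=1\}$, with local flow $x\mapsto e^{sA}x/\ell(e^{sA}x)$. Put $X_j=X_{G_j}$ and $m_j=\ell G_j$. The filter evolves by

$$
dx_t=X_Q(x_t)\,dt+\sum_jX_j(x_t)\,dW^j_t,\qquad dY_t=m(x_t)\,dt+dW_t,\qquad \Theta_t=\zeta x_t. \tag{2}
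$$

Its *states* are the points of a given compact subset of $V_1$ that solutions do not leave.

Equation (1) is the case $V=\mathfrak H(\mathcal H)$, $Q=\mathcal L$, $G_j=\mathcal G_{D_j}$, $\ell=\mathrm{tr}$. The diffusive reduced filters of [4] and classical Wonham filters are also of this form.

For linear $g$ one has $X_j^2g=X_{G_j^2}g-2m_jX_jg$. The generator of (2) is therefore

$$
\mathsf L=X_0+\sum_jm_jX_j+\tfrac12\sum_jX_j^2,\qquad X_0=X_{G_0},\quad G_0=Q-\tfrac12\sum_jG_j^2. \tag{3}
$$

For $R\in O(p)$ and $c\in\mathbb R^p$, let $\Sigma^{R,c}$ be obtained by replacing $G_k$ with $\sum_jR_{kj}G_j+c_k\mathbb 1$. When driven by $RW$, this filter has the same state process as $\Sigma$, and its record is $RY_t+ct$.

For a word $w$ in the letters $Q,G_1,\dots,G_p$, possibly empty, let $A_w$ be the corresponding product. We write $(\Sigma,x)\simeq(\Sigma',x')$ if

$$
\ell A_wx=\ell'A'_wx'\quad\text{and}\quad \zeta A_wx=\zeta'A'_wx'\qquad\text{for every word }w. \tag{4}
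$$

Primes always refer to a second filter.

### 2.2. Commuting measurements

**Definition 1.** A linear filter is *abelian* if $p\le1$, or if the $G_j$ commute and are diagonalizable over $\mathbb C$.

Nothing is required of $Q$. For an abelian filter, $x\in V_1$ and small $y\in\mathbb R^p$, set

$$
f_x(y)=\ell e^{y\cdot G}x,\qquad a_x(y)=\zeta e^{y\cdot G}x,\qquad x(y)=\frac{e^{y\cdot G}x}{f_x(y)},\qquad \theta_x=\frac{a_x}{f_x}.
$$

Then

$$
\partial_jx(y)=X_j(x(y)),\qquad \partial_j\log f_x(y)=m_j(x(y)). \tag{5}
$$

If $p\ge2$, the functions $f_x$ and $a_x$ are *exponential sums* $\sum_\lambda c_\lambda e^{\lambda\cdot y}$. Their frequencies $\lambda$ lie in the finite set $\Lambda_0\subset\mathbb C^p$ of joint eigenvalues of the $G_j$. We shall repeatedly use the linear independence of distinct exponentials over the polynomials.

For the quantum filter (1) we use the following hypotheses.

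**Assumptions.**

1. Either $p=1$, or the $D_j$ commute and are diagonalizable.
2. Some $O_i$ is not a multiple of $\mathbb 1$. There is no nonzero $\eta\in\mathbb R^p$ for which $D=\sum_j\eta_jD_j$ satisfies both $D+D^*\in\mathbb R\mathbb 1$ and $[D,O_i]=0$ for all $i$.

Assumption 1 makes the filter abelian. Assumption 2 excludes a combination of channels that neither carries information nor acts directly on the outputs.

## 3. Brackets and regular states

Quadratic variations can be read from a path, and this operation can be iterated. Yor [11] used this idea to study the filtrations of quadratic Brownian martingales. For functions on $V_1$ put

$$
\nabla g=(X_1g,\dots,X_pg),\qquad \Gamma(g,h)=\nabla g\cdot\nabla h.
$$

**Definition 2.** The *brackets* are the polynomials obtained from $\zeta_1,\dots,\zeta_r$ by applying $\Gamma$ any finite number of times, including zero. A point $x\in V_1$ is *regular* if the vectors $\nabla b(x)$, with $b$ ranging over the brackets, span $\mathbb R^p$.

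For $p=1$, regularity means that the output has a nonzero diffusion coefficient at $x$. For several channels it may seem restrictive, particularly when $r=1$. It is in fact generic.

**Proposition 1.** *Under Assumptions 1 and 2, the non-regular states form a closed null subset of $\mathfrak D(\mathcal H)$. The non-regular pure states form a closed null subset of the manifold of pure states.*

*Proof.* Let $\mathcal M$ be either $V_1$ or the manifold of pure states. It is a connected analytic manifold, and with each $x$ it contains $x(y)$ for small $y$. Non-regularity is the vanishing of a family of analytic determinants, so it suffices to find one regular point in $\mathcal M$.

First, there is no $\eta\ne0$ with $\eta\cdot\nabla\zeta_i=0$ on $\mathcal M$ for all $i$. Otherwise $D=\sum_j\eta_jD_j$ would satisfy

$$
\langle v,(D^*O_i+O_iD)v\rangle\,\langle v,v\rangle=\langle v,O_iv\rangle\,\langle v,(D+D^*)v\rangle\qquad(v\in\mathcal H).
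$$

The real polynomial $\langle v,v\rangle$ is irreducible, so it divides a factor on the right. Taking a non-scalar $O_i$ gives $D+D^*\in\mathbb R\mathbb 1$. The identity then gives $[O_i,D]=0$ for all $i$, against Assumption 2. This settles the case $p=1$.

Let $p\ge2$. Let $\mathcal U\subset\mathbb R^p$ be the union of the following finitely many proper subspaces:

- (a) the spaces $\{\xi:(\nu-\tilde\nu)\cdot\xi=0\}$, for distinct $\nu,\tilde\nu\in\Lambda_0+\Lambda_0$;
- (b) the proper subspaces spanned by the real and imaginary parts of a subset of $\Lambda_0-\Lambda_0$.

The analytic map $(\alpha,x)\mapsto\nabla(\alpha\cdot\zeta)(x)$ on $\mathbb R^r\times\mathcal M$ has its image in no proper subspace. We can therefore choose $(\alpha,x)$ such that

$$\xi=\nabla(\alpha\cdot\zeta)(x)\notin\mathcal U$$

and such that $k=\dim\mathrm{span}\{\nabla b(x)\}$ takes its maximal value on $\mathcal M$. Suppose that $k<p$, and write $a,f,\theta$ for $a_x,f_x,\theta_x$.

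Choose brackets $\phi_1,\dots,\phi_k$ with independent gradients at $x$, and set $\psi(y)=\phi(x(y))$. By (5), $\nabla$ becomes the Euclidean gradient in $y$. By maximality of $k$, every bracket $b(x(y))$ is a function of $\psi(y)$ near $0$. This applies to $\theta$ and to the inner products of the gradients of the $\psi_i$. Hence $\psi$ is a Riemannian submersion, for the metric on its image whose inverse is this Gram matrix.

We use O'Neill's theorem [12]: in a Riemannian submersion, a geodesic with horizontal initial velocity stays horizontal and projects to a geodesic. The gradient $\xi(y)$ of $\alpha\cdot\theta$ is horizontal, and its projection depends only on $\psi(y)$. It follows that $\theta(y+s\xi(y))$ depends only on $s$ and $\psi(y)$, for small $s$ and $y$.

Differentiate at $y=0$ along a nonzero $\eta\in\ker D\psi(0)$. With $\eta_1=\partial_\eta\xi(0)$, we get

$$
(f^2\partial_\eta\theta)(s\xi)+s\,(f^2\partial_{\eta_1}\theta)(s\xi)=0.
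$$

Both functions in parentheses are exponential sums with frequencies in $\Lambda_0+\Lambda_0$. Linear independence forces the first term to vanish for all $s$. By (a), distinct frequencies remain distinct on the line $\mathbb R\xi$. Hence $\partial_\eta\theta\equiv0$, that is,

$$a(y+s\eta)f(y)=a(y)f(y+s\eta).$$

Split $a=\sum_\beta a_\beta$ and $f=\sum_\beta f_\beta$ according to the value $\beta=\lambda\cdot\eta$. Comparing coefficients of $e^{\beta s}$ gives $a_\beta f=af_\beta$. Choose $\beta$ with $f_\beta\ne0$, and divide $a_\beta$ and $f_\beta$ by an exponential that occurs in $f_\beta$. This writes $\theta$ as a quotient of exponential sums whose frequencies lie in $\Lambda_0-\Lambda_0$ and annihilate $\eta$. The gradient $\xi$ then lies in a subspace of type (b), a contradiction. ∎

At a regular state the output initially reveals everything. The next result needs no commutativity. We write $\mathcal F^\Theta$ for the usual augmentation of the filtration of $\Theta$.

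**Proposition 2.** *Let $x_0$ be a regular state of a linear filter. Choose brackets $\phi=(\phi_1,\dots,\phi_p)$ and a closed ball $K\subset V_1$, with $x_0$ in its interior, on which $M=(X_j\phi_i)_{i,j}$ is invertible. Let $\sigma>0$ be the time at which $x_t$ hits $\partial K$.*

*Then $\sigma$ is an $\mathcal F^\Theta$-stopping time, and the processes $x$, $W$ and $Y$ stopped at $\sigma$ are $\mathcal F^\Theta$-adapted. The stopped process $W$ is an $\mathcal F^\Theta$-martingale.*

*Proof.* For polynomials $g,h$,

$$
\langle g(x),h(x)\rangle_t=\int_0^t\Gamma(g,h)(x_s)\,ds. \tag{6}
$$

By induction, $b(x_t)$ is $\mathcal F^\Theta$-adapted for every bracket $b$. The process $\Phi_t=\phi(x_t)$ satisfies $d\Phi=\mathsf L\phi\,dt+M\,dW$. Up to time $\sigma$ we thus have

$$
dx_t=X_Q(x_t)\,dt+\sum_jX_j(x_t)\Big[M(x_t)^{-1}\big(d\Phi_t-\mathsf L\phi(x_t)\,dt\big)\Big]_j. \tag{7}
$$

Extend the coefficients outside $K$ to bounded Lipschitz functions.

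A semimartingale remains one in any smaller filtration to which it is adapted, and a Lipschitz equation driven by a semimartingale has a unique solution [13, Chapters II and V]. So (7) has an $\mathcal F^\Theta$-adapted solution. It also solves (7) in the original filtration, and therefore equals $x$ up to $\sigma$.

We recover $W$ from $dW=M^{-1}(d\Phi-\mathsf L\phi\,dt)$, and then $Y$ from (2). A martingale remains one in a smaller filtration to which it is adapted. ∎

## 4. Filters with the same output law

We compare two filters through their joint state, as in the uniqueness theory of nonlinear realizations [14]. The following lemma turns identities along the joint process into geometric ones. Its first part is the argument of [4, Lemma 1].

**Lemma 1.** *Let $B,Z_1,\dots,Z_p$ be analytic vector fields on an open subset $U$ of an affine space. Suppose that $z_t\in U$ solves $dz=B\,dt+\sum_jZ_j\circ dW^j$ up to a stopping time $\tau>0$. Let $I$ be the ideal of analytic functions on $U$ that almost surely vanish at $z_t$ for all $t\le\tau$, and let $\mathcal Z$ be its zero set.*

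*Then almost surely $z_t\in\mathcal Z$ for all $t\le\tau$. Moreover, $\mathcal Z$ is invariant under the local flow of every combination of $B,Z_1,\dots,Z_p$ with analytic coefficients.*

*Proof.* By the Lindelöf property, $\mathcal Z$ is the zero set of countably many elements of $I$. This gives the first claim.

For $g\in I$, the quadratic variation of $g(z)$ vanishes, so $Z_jg\in I$ by continuity. Its drift $Bg+\frac12\sum_jZ_j^2g$ also vanishes, so $Bg\in I$. Every combination $Z$ as in the statement therefore preserves $I$. Along an integral curve of $Z$ starting in $\mathcal Z$, each $g\in I$ is analytic and has all its derivatives equal to zero at the starting point. Hence it vanishes on the curve. ∎

**Theorem 1.** *Let $\Sigma$ be an abelian filter with $p\ge1$ channels, started at a regular state $x_0$. Let $\Sigma'$ be an abelian filter with $p'\le p$ channels, started at any state $x_0'$. The following are equivalent:*

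1. *For some $\varepsilon>0$, the outputs $\Theta$ and $\Theta'$ have the same law on $[0,\varepsilon]$.*
2. *We have $p'=p$, and $(\Sigma^{R,c},x_0)\simeq(\Sigma',x_0')$ for some $R\in O(p)$ and $c\in\mathbb R^p$.*
3. *We have $p'=p$, and for some $R\in O(p)$ and $c\in\mathbb R^p$, driving $\Sigma'$ by $RW$ gives $\Theta'_t=\Theta_t$ and $Y'_t=RY_t+ct$ for all $t\ge0$, almost surely.*

*The pair $(R,c)$ can be taken in a countable set that depends only on $\Sigma$ and $\Sigma'$.*

*Proof.* Clearly 3 implies 1. We prove that 1 implies 2 in five steps.

*Step 1: coupling through the output.* For a bracket $b$, let $b'$ be the same expression formed in $\Sigma'$. By (6), the processes $b(x_t)$ and $b'(x'_t)$ are obtained from the output paths by the same limiting operations. In particular $b(x_0)=b'(x_0')$.

Choose $\phi$ and $M$ as in Proposition 2, and put $M'=(X'_j\phi'_i)_{i,j}$. The entries of $MM^T$ are brackets, so $M'M'^T=MM^T$ at the initial states. Thus $M'(x_0')$ has rank $p$. It follows that $p'=p$ and that $x_0'$ is regular.

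By Proposition 2, both stopped filters can be realized on the canonical space of output paths, with its common law and filtration. Put $\tau=\sigma\wedge\sigma'\wedge(\varepsilon/2)$. On $[0,\tau]$ we have $b(x_t)=b'(x_t')$ for every bracket. The martingale parts of $\phi(x_t)=\phi'(x'_t)$ agree, so

$$
dW'=R(z_t)\,dW,\qquad z=(x,x'),\qquad R(z)=M'(x')^{-1}M(x).
$$

Hence $z$ solves an equation with analytic coefficients on $U=\{\det M\cdot\det M'\ne0\}$. Its diffusion fields are

$$Z_j=X_j+\sum_kR_{kj}X'_k.$$

Let $\mathcal Z$ be the set given by Lemma 1. On $\mathcal Z$ we have $b=b'$ for every bracket. In particular $MM^T=M'M'^T$ there, so $R(z)$ is orthogonal.

*Step 2: the functions $\theta_x$ and $\theta'_{x'}$ differ by a rotation.* Fix $z=(x,x')\in\mathcal Z$. The maps $y\mapsto\phi(x(y))$ and $y\mapsto\phi'(x'(y))$ are local diffeomorphisms that agree at $0$. Define $\chi$ near $0$ by

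$$\phi'\big(x'(\chi(y))\big)=\phi(x(y)),\qquad \chi(0)=0,$$

and set $z(y)=\big(x(y),x'(\chi(y))\big)$.

By (5), $D\chi(y)=R(z(y))$, and therefore $\partial_jz(y)=Z_j(z(y))$. Lemma 1 gives $z(y)\in\mathcal Z$, so $D\chi$ is orthogonal throughout a ball. A local Euclidean isometry that fixes $0$ is linear, whence $\chi(y)=R(z)y$. Since $\zeta=\zeta'$ on $\mathcal Z$,

$$
\theta_x(y)=\theta'_{x'}(R(z)y)\qquad\text{near }y=0. \tag{8}
$$

*Step 3: the rotation is constant.* We claim that $R=R(z)$, for $z\in\mathcal Z$, lies in a countable set depending only on the two filters. For $p=1$ it equals $\pm1$.

For $p\ge2$, let $\Lambda,\Lambda'\subset\mathbb C^p$ be the countable groups generated by the joint eigenvalues. By (8), $a_x\tilde f=\tilde af_x$, where $\tilde a(y)=a'_{x'}(Ry)$ and $\tilde f(y)=f'_{x'}(Ry)$ have frequencies in $R^T\Lambda'$. Split $\tilde a$ and $\tilde f$ according to the cosets $\gamma$ of $\Lambda$. Then

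$$a_x\tilde f_\gamma=\tilde a_\gamma f_x\qquad\text{for every }\gamma.$$

Choose $\gamma$ with $\tilde f_\gamma\ne0$, and divide $\tilde a_\gamma$ and $\tilde f_\gamma$ by an exponential that occurs in $\tilde f_\gamma$. This writes $\theta_x$ as a quotient of exponential sums with frequencies in $\Lambda\cap R^T\Lambda'$.

The real and imaginary parts of these frequencies span $\mathbb R^p$. Otherwise $\theta_x$ would be constant along some direction. The same would then hold for every bracket $b(x(y))$, which contradicts the invertibility of $M(x)$.

Thus $R$ maps a basis contained in $\mathrm{Re}\,\Lambda\cup\mathrm{Im}\,\Lambda$ into $\mathrm{Re}\,\Lambda'\cup\mathrm{Im}\,\Lambda'$. Only countably many matrices do so, and the claim follows.

A continuous path in a countable set is constant, so $R(z_t)=R(z_0)$ on $[0,\tau]$. After replacing $\Sigma$ by $\Sigma^{R(z_0),0}$, we may assume that $W'=W$. The process $z$, the set $U$ and the set $\mathcal Z$ are unchanged.

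*Step 4: the drifts of the records differ by a constant.* By (3), the process $z$ now solves the Stratonovich equation with

$$
Z_j=X_j+X_j',\qquad B=X_0+X_0'+\sum_j(m_jX_j+m'_jX'_j).
$$

Put $\delta=m'-m$. By Lemma 1, the set $\mathcal Z$ is locally invariant under the maps $T_y(x,x')=(x(y),x'(y))$, and under the flow of

$$
\tilde B=B-\sum_jm_jZ_j=X_0+X_0'+\sum_j\delta_jX_j'.
$$

Fix $z=(x,x')\in\mathcal Z$ and a small $y$. Follow $\tilde B$ from $T_yz$, and then apply $T_{-y}$. This gives a curve in $\mathcal Z$ through $z$, with velocity

$$
X_{A(y)}(x)+X'_{A'(y)}(x')+\sum_j\delta_j(T_yz)X_j'(x'),\qquad A(y)=e^{-y\cdot G}G_0e^{y\cdot G},
$$

where $A'(y)$ is defined in the same way. Since $\phi-\phi'$ vanishes along the curve,

$$
M'(x')\,\delta(T_yz)=X_{A(y)}\phi(x)-X'_{A'(y)}\phi'(x'). \tag{9}
$$

The right-hand side is linear in $A(y)$ and $A'(y)$, so it is an entire function of $y$. By (5), $\delta(T_yz)$ is the gradient of $u=\log(f'_{x'}/f_x)$. Hence $u$ extends to an entire function, with $u(0)=0$, and

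$$f'_{x'}=e^uf_x\quad\text{on }\mathbb C^p.$$

On each complex line through $0$, the functions $f_x$ and $f'_{x'}$ are of exponential type and have the same zeros, with multiplicities. Hadamard's factorization theorem shows that $u$ is linear on that line. Therefore

$$
f'_{x'}(y)=e^{\delta(z)\cdot y}f_x(y).
$$

Comparing exponents along the $j$-th axis shows that $\delta_j(z)$ is the difference of an eigenvalue of $G_j'$ and an eigenvalue of $G_j$. This set is finite, so $\delta(z_t)$ equals a constant $c$ on $[0,\tau]$. After replacing $\Sigma$ by $\Sigma^{\mathbb 1,c}$, we have $m(x_t)=m'(x_t')$. Steps 3 and 4 also prove the countability assertion.

*Step 5: linear relations.* Put $\hat Q=Q\oplus Q'$ and $\hat G_j=G_j\oplus G_j'$. On $[0,\tau]$,

$$
dz_t=\hat Qz_t\,dt+\sum_j\big(\hat G_jz_t-m_j(x_t)z_t\big)dW_t^j. \tag{10}
$$

If a linear form $g$ on $V\oplus V'$ vanishes along this process, then (10) shows that $g\hat Q$ and $g\hat G_j$ do too. Start from $\ell-\ell'$ and $\zeta_i-\zeta'_i$, iterate, and evaluate at $t=0$. This gives (4), and hence statement 2.

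Finally, assume statement 2, and absorb $(R,c)$ into $\Sigma$. The space $E=\mathrm{span}\{(A_wx_0,A'_wx_0')\}$ is invariant under $\hat Q$ and all $\hat G_j$. On $E$ we have $\ell=\ell'$, $m=m'$ and $\zeta=\zeta'$. When both filters are driven by $W$, the coefficients of the joint equation are thus tangent to $E\cap\{\ell=1\}$. The solution stays in this affine space for all time, which proves statement 3. ∎

Let $\kappa(x_0)$ be the dimension of $\mathrm{span}\{A_wx_0\}$ modulo the vectors in it that are annihilated by every $\ell A_w$ and $\zeta A_w$. This is the dimension of the minimal linear filter of [4], restricted to the part reachable from $x_0$.

**Corollary 1.** *Let $\Sigma$ be abelian and let $x_0$ be a regular state. Among abelian filters with at most $p$ channels that reproduce the output law from $x_0$, the least value of $\dim V'$ is $\kappa(x_0)$.*

*Proof.* The Hankel matrix with entries $\ell A_wA_{\tilde w}x_0$ and $\zeta_iA_wA_{\tilde w}x_0$ has rank $\kappa(x_0)$. Passing to $\Sigma^{R,c}$ does not change the span of the $A_w$, so it does not change this rank. By Theorem 1, the resulting matrix factors through $V'$. The subquotient that defines $\kappa(x_0)$ is an abelian filter and attains the bound. ∎

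*Remark 1.* Regularity cannot simply be omitted. Take two uncoupled, separately monitored systems in a product state, and an observable of the first. Its law carries no information on the second record. By Proposition 1, under Assumptions 1 and 2 this degeneracy disappears after almost any perturbation of the initial state.

## 5. Minimal dimension in law

We now allow competitors that need not be filters, but ask them to cover an open set of initial states.

**Definition 3.** A *model of dimension $d$* is a family of $\mathbb R^r$-valued processes $(\Xi^u_t)_{t\ge0}$, indexed by $u$ in a subset of $\mathbb R^d$, such that

$$
u\mapsto\mathbb E\,\Psi(\Xi^u_{t_1},\dots,\Xi^u_{t_k})
$$

is locally Lipschitz for all times $t_1,\dots,t_k$ and all smooth compactly supported $\Psi$.

Some regularity of this kind is needed to rule out space-filling curves. The definition covers every stochastic differential equation in $\mathbb R^d$ with Lipschitz coefficients and output map, with any number of noises. It also covers quantum filters, by the next lemma, which is proved in Appendix A.

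**Lemma 2.** *For any finite-dimensional jump-diffusion quantum filter, the function $F_\Psi(\rho_0)=\mathbb E\,\Psi(\Theta_{t_1},\dots,\Theta_{t_k})$ is Lipschitz on $\mathfrak D(\mathcal H)$ and continuously differentiable on the faithful states.*

**Theorem 2.** *Let (1) satisfy Assumptions 1 and 2, and consider a model of dimension $d$. Suppose that, for every $\rho_0$ in a nonempty open subset of $\mathfrak D(\mathcal H)$, some $\Xi^u$ has the same finite-dimensional distributions as $\Theta$. Then*

$$d\ge\kappa-1.$$

*This bound is attained. In particular, if the model is a quantum filter on an algebra $\check{\mathscr A}$, with any homodyne and counting channels, then $\dim\check{\mathscr A}\ge\kappa$.*

No regularity is required of the assignment $\rho_0\mapsto u$.

*Proof.* By Proposition 1, the open set contains a faithful regular state $\rho_*$. Let $P$ be a small open ball around $\rho_*$ in the affine space

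$$
\rho_*+\{X\in\mathscr N^\perp:X=X^*,\ \mathrm{tr}X=0\}.
$$

It has dimension $\kappa-1$, and it consists of faithful regular states of the given open set.

Fix $\rho\in P$, and suppose that $\rho'\in P$ has the same output law. Apply Theorem 1 with $\Sigma'=\Sigma$. For each of the countably many pairs $(R,c)$, the identities (4) prescribe $\mathrm{tr}[X\rho']$ for all $X\in\mathscr N^\perp$, and hence prescribe $\rho'$. So each output law arises from at most countably many points of $P$.

Choose functions $F=(F_{\Psi_1},\dots,F_{\Psi_n})$ whose differentials on $P$ are independent at some point, with $n$ as large as possible. Near that point every $dF_\Psi$ lies in their span. Every $F_\Psi$ is therefore constant on a connected local level set of $F$, which has dimension $\kappa-1-n$. All points of this level set have the same output law, so $n=\kappa-1$.

Thus $F(P)$ has nonempty interior in $\mathbb R^{\kappa-1}$. By hypothesis it lies in the image of a subset of $\mathbb R^d$ under a locally Lipschitz map. Such an image has Hausdorff dimension at most $d$, so $d\ge\kappa-1$.

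The expectations of a Hermitian basis of $\mathscr N^\perp$ containing $\mathbb 1$ satisfy a closed polynomial equation on a compact set. This is the normalized minimal linear filter, a model of dimension $\kappa-1$. Finally, by Lemma 2, a quantum filter on $\check{\mathscr A}$ is a model of dimension $\dim\check{\mathscr A}-1$. ∎

Only a short initial time interval was used, and this allows us to add counting channels. Let $C_1,\dots,C_q$ be counting operators as in [4], with their dissipators included in $\mathcal L$. Put

$$Q(\rho)=\mathcal L(\rho)-\sum_kC_k\rho C_k^*.$$

Let $\kappa_0$ be the dimension of the smallest operator space that contains $\mathbb 1,O_1,\dots,O_r$ and is invariant under $Q^*$ and all $\mathcal G^*_{D_j}$.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and that no $C_k^*C_k$ is a multiple of $\mathbb 1$. Then the lower bounds of Theorem 2 hold for the jump-diffusion filter, with $\kappa_0$ in place of $\kappa$.*

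*Proof.* Only the countability step needs a new argument. For a non-scalar $O_i$, the polynomial

$$
\mathrm{tr}[O_iC_k\rho C_k^*]\,\mathrm{tr}[\rho]-\mathrm{tr}[O_i\rho]\,\mathrm{tr}[C_k^*C_k\rho]
$$

is nonzero, because $\mathrm{tr}[\rho]$ divides neither factor of its second term. We can therefore choose $\rho_*$, and a closed ball $K$ of faithful states around it, such that $M$ is invertible on $K$ and every click from a state of $K$ changes the output. Take $P$ in the interior of $K$, using the space that defines $\kappa_0$.

Between clicks the state obeys (2), with generator (3), and the total click rate is $-\ell Qx$. The brackets remain functionals of the output path: in (6) one uses the continuous part of the covariation and takes right derivatives.

Let $\Phi$ be $\phi(\rho_t)$ with its jumps removed, and let $x$ solve (7). Let $T$ be the first jump time of $\Theta$, and let $\sigma$ be the minimum of $T$ and the time at which $x$ hits $\partial K$. Since clicks from $K$ are visible, $x_t=\rho_t$ for $t<\sigma$. The conclusions of Proposition 2 hold with this $\sigma$.

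Steps 1–4 of Theorem 1 did not use $\ell Q=0$, so they apply to any two points of $P$ with the same output law. Moreover,

$$
\mathbf 1_{\{T\le t\wedge\tau\}}+\int_0^{t\wedge\tau}\ell Qx_s\,ds
$$

is an $\mathcal F^\Theta$-martingale, and the same holds with $x'$. Hence $\ell Qx_t=\ell Qx'_t$ on $[0,\tau]$. The extra drift in (10) is then a scalar multiple of $z_t$, so Step 5 is unchanged. We obtain (4) for one of countably many pairs $(R,c)$, as required. ∎

## 6. Illustrative applications

### 6.1. Measured spin chains

Consider the chain of $N\ge2$ qubits from [4, Section 6.2], with real parameters:

$$
H=\sum_{j=1}^{N-1}\delta_j\sigma_x^{(j)}\sigma_x^{(j+1)}+\sum_{j=1}^N\mu_j\sigma_z^{(j)},\qquad D_j=\gamma_j\sigma_z^{(j)},\qquad C_j=\alpha_j\sigma_-^{(j)}.
$$

There the filter is reduced onto the algebra $\mathscr A$ of operators that commute with the parity $\prod_j\sigma_z^{(j)}$. This algebra has dimension $2\cdot4^{N-1}$.

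**Corollary 2.** *Assume that all $\gamma_j$ and $\delta_j$ are nonzero, and that $\mu\cdot\epsilon\ne0$ for every nonzero $\epsilon\in\{0,\pm1\}^N$. Let $O\in\mathscr A$ be any non-scalar observable, for instance $\sigma_z^{(1)}$.*

*A model that reproduces the law of $\mathrm{tr}[O\rho_t]$ on a nonempty open set of initial states has dimension at least $2\cdot4^{N-1}-1$. In particular, no quantum filter on an algebra of smaller dimension than $\mathscr A$ does so.*

*Proof.* After discarding the counters with $\alpha_j=0$, Proposition 3 applies. It suffices to show that the space $\mathscr M$ defining $\kappa_0$ contains $\mathscr A$.

The space $\mathscr M$ is invariant under the maps $\{\sigma_z^{(j)},\cdot\}$. The non-Hamiltonian part of $Q^*$ is a polynomial in these maps, so $\mathscr M$ is also invariant under $[H,\cdot]$.

For $s,s'\in\{\pm1\}^N$, the matrix unit $|s\rangle\langle s'|$ is a joint eigenvector of the maps $\{\sigma_z^{(j)},\cdot\}$, with weight $s+s'$. Hence $\mathscr M$ is graded by weight. The field term of $[H,\cdot]$ preserves the weight, while every coupling term changes it. So the field term alone preserves $\mathscr M$.

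The field term acts on $|s\rangle\langle s'|$ by $\mu\cdot(s-s')$. By the hypothesis on $\mu$, it separates units of equal weight. Therefore $\mathscr M$ is spanned by matrix units.

Since $\mathbb 1\in\mathscr M$, all diagonal units belong to $\mathscr M$. Applying $[H,\cdot]$ shows that any two adjacent signs of $s$ can be flipped. We obtain every $|s\rangle\langle s'|$ with $s$ and $s'$ of equal parity, and these span $\mathscr A$. ∎

### 6.2. Non-commuting observables

Let $S_1,\dots,S_p$, with $p\ge3$, be anticommuting Hermitian unitaries. Take $D_j=S_j/2$ and $O=S_1$, with no Hamiltonian and no other noise. Assumption 2 holds. One finds $\mathscr N^\perp=\mathrm{span}\{\mathbb 1,S_1,\dots,S_p\}$, so $\kappa-1=p$.

The vector $x=(\mathrm{tr}[S_j\rho])_j$ ranges over the unit ball and satisfies

$$
dx=-\tfrac{p-1}2\,x\,dt+(\mathbb 1-xx^T)\,dW.
$$

This equation is invariant under simultaneous rotations of $x$ and $W$. The law of the output $x_1$ therefore depends only on the initial values of $x_1$ and $|x|$. The initial conditions $(u_1,u_2,0,\dots,0)$ give a model of dimension $2$, for every $p$. Thus Theorem 2 fails without commutativity.

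### 6.3. Decay into a degenerate level

On $\mathbb C^{p+1}$ take $D_j=|j\rangle\langle0|$ for $j=1,\dots,p$, again with no other dynamics. These operators commute but are nilpotent.

Let $S_0$ be the identity on $\mathrm{span}\{|1\rangle,\dots,|p\rangle\}$. Let $S_1,\dots,S_n$ be traceless, anticommuting, real symmetric involutions of that subspace, where $n=0$ is allowed. We extend these operators by zero on $|0\rangle$ and take as outputs $c_i=\mathrm{tr}[S_i\rho]$, for $i=0,\dots,n$. Assumption 2 holds.

Put $s=\langle0|\rho|0\rangle$ and $w_j=2\,\mathrm{Re}\langle0|\rho|j\rangle$. Under the reference measure, for which $Y$ is a Brownian motion, the un-normalized versions of these variables obey

$$
ds=-ps\,dt,\qquad dw=-\tfrac p2w\,dt+2s\,dY,\qquad dc_i=\mathrm{tr}[S_i]\,s\,dt+S_iw\cdot dY.
$$

The likelihood is $s+c_0$, and $\kappa-1=p+n+1$.

We claim that the output law depends only on the initial values of the $c_i$ and of $q_i=w\cdot S_iw$. If $s=0$ the state is constant, so let $s>0$. Itô's formula shows that $c_i-q_i/(4s)$ is constant in time. It thus suffices to consider the law of the process $(q_i)$ under the reference measure.

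The process $w$ has Gaussian transitions $w\mapsto\alpha w+\beta\xi$, with $\xi$ standard normal. For small $B\in\mathrm{span}\{S_i\}$,

$$
\mathbb E\,e^{(\alpha w+\beta\xi)\cdot B(\alpha w+\beta\xi)}=\det(\mathbb 1-2\beta^2B)^{-1/2}\exp\!\big(\alpha^2\,w\cdot B(\mathbb 1-2\beta^2B)^{-1}w\big).
$$

The span of the $S_i$ is closed under taking powers. By the Markov property, every joint Laplace transform of the $q_i$ near the origin therefore depends on the initial $w$ only through the $q_i$. This proves the claim.

We may also replace $w$ by any vector with the same $q_i$ without leaving the state space. Indeed, the real part of $\rho$ equals $vv^T$, with $v=(\sqrt s,\,w/(2\sqrt s))$, plus a positive operator supported on the lower level.

For $n=0$ we can take $w$ along a fixed axis. This gives a model of dimension $2$, while $\kappa-1=p+1$. Thus Theorem 2 also fails without diagonalizability.

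For $p=16$ and $n=9$, write $w=(a,b)$ as a pair of octonions. The standard choice of the $S_i$ gives

$$(q_0,\dots,q_9)=\big(|a|^2+|b|^2,\ |a|^2-|b|^2,\ 2a\bar b\big).$$

Every value of this map is attained with $b$ real. We obtain a model of dimension $19$, while $\kappa-1=26$. These $S_i$ generate all real $16\times16$ matrices, so the only orthogonal transformations of the channels that commute with them are $\pm\mathbb 1$. The discarded variables run along the fibres of the octonionic Hopf map, one of the Clifford foliations studied in [15].

## 7. Conclusion and outlook

Under Assumptions 1 and 2, asking only for the law of the outputs does not make a diffusive filter smaller. At a regular initial state, this law determines the record statistics up to rotation and offset, among abelian filters with at most as many channels. On an open set of initial states, it already requires all $\kappa-1$ variables of the pathwise reduction. The proof rests on two features of commuting measurements. They generate a flat geometry, which fixes the coupling of the two noises. Identity (9) then forces the two likelihoods to have the same complex zeros.

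Several cases remain open. Theorem 1 does not cover non-regular initial states, or competitors with additional channels. With counters, Proposition 3 uses only the evolution before the first click and may not be sharp. Outside the abelian class we have no formula for the minimal dimension in law, and Section 6.3 shows that rotational symmetries of the channels cannot alone provide one.

## Appendix A. Dependence on the initial state

*Proof of Lemma 2.* We use the linear representation recalled in [4, Section 2]. Under a reference measure $\mathbb Q$ there are random positive maps $\mathcal A_t$ such that $\mathrm{tr}\,\mathcal A_t(X)$ is a martingale for every $X$. The physical law has density $\mathrm{tr}\,\mathcal A_t(\rho)$ up to time $t$, and $\rho_t=\mathcal A_t(\rho)/\mathrm{tr}\,\mathcal A_t(\rho)$.

Let $T=\max_it_i$. Then $F_\Psi(\rho)=\mathbb E_{\mathbb Q}\,g(\rho)$, where

$$
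g(\rho)=\mathrm{tr}\,\mathcal A_T(\rho)\;\Psi(\Theta_{t_1},\dots,\Theta_{t_k}),
$$

and $g(\rho)=0$ if the first factor vanishes. If that factor is positive, so are the earlier denominators. Hence $g$ is continuous on $\mathfrak D(\mathcal H)$. It is dominated by a multiple of $\mathrm{tr}\,\mathcal A_T(\mathbb 1)$, so $F_\Psi$ is continuous.

On the faithful states, either $g$ vanishes identically or all the denominators are positive. In the second case $g$ is smooth. For traceless Hermitian $X$, positivity gives $\|\mathcal A_t(X)\|_1\le\mathrm{tr}\,\mathcal A_t(|X|)$. Therefore

$$
|\partial_Xg(\rho)|\le C\sum_{i=1}^k\mathrm{tr}\,\mathcal A_T(\rho)\,\frac{\mathrm{tr}\,\mathcal A_{t_i}(|X|)}{\mathrm{tr}\,\mathcal A_{t_i}(\rho)},
$$

where $C$ depends only on $\Psi$ and the $O_i$.

For $\rho\ge\epsilon\mathbb 1$, the right-hand side is at most $Ck\epsilon^{-1}\|X\|\,\mathrm{tr}\,\mathcal A_T(\mathbb 1)$. Dominated convergence shows that $F_\Psi$ is continuously differentiable on the faithful states.

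Conditioning the $i$-th term on the past at time $t_i$ gives $|\partial_XF_\Psi|\le Ck\,\mathrm{tr}|X|$, uniformly in $\rho$. By convexity and continuity, $F_\Psi$ is Lipschitz on all of $\mathfrak D(\mathcal H)$. ∎
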